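# Almost sure variable selection by bridge estimators with slowly mixing covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Bridge estimators in time series regression are known to discard irrelevant covariates with probability tending to one. This paper determines when they do so almost surely. A fixed number of stationary covariates is assumed independent of stationary ergodic errors with absolutely summable autocovariances. The covariates have a weak moment of order $2+\delta$, and their strong mixing coefficients are bounded by a regularly decreasing function $a$. Consider penalties of effective size $u_T$ within the usual range, with $u_T/\log\log T$ increasing to infinity. We prove that selection is strongly consistent throughout this class if and only if $\sum_T a(T)^{\delta/(2+\delta)}\log T/(Tu_T)<\infty$. The same series decides the almost sure rate of estimation. For bounded covariates with mixing rate $(\log m)^{-\kappa}$, tuning by BIC over a suitable grid is always strongly consistent exactly when $\kappa>1$, and the iterated logarithm rate always holds exactly when $\kappa>2$. The counterexamples have uncorrelated, polynomially mixing errors.

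*Key words:* BIC; bridge regression; law of the iterated logarithm; lower bound; mixing processes; strong consistency.

## 1. Introduction

Regression models for time series are often refitted as observations accumulate. A selection rule that is correct with probability tending to one may then still admit an irrelevant covariate infinitely often. A rule is strongly consistent if, with probability one, it makes only finitely many mistakes. Hannan & Quinn (1979) show that a penalty of order $\log\log T$ achieves this for the order of an autoregression. Rao & Wu (1989) and Pötscher (1989) give strongly consistent criteria for regression with independent or martingale difference errors.

Bridge regression (Frank & Friedman 1993) selects variables through an $L_\gamma$ penalty. Knight & Fu (2000) and Huang, Horowitz & Ma (2008) develop its theory for independent errors. Lee, Park & Yoon (2014) allow stationary errors with summable autocovariances that are independent of the covariates. They prove $\sqrt T$-consistency and sparsity in probability, obtain asymptotic normality under mixing conditions, and choose the tuning parameters by BIC.

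Almost sure versions of their results depend on the growth of the score $\sum_{t\le T}\boldsymbol x_te_t$. A law of the iterated logarithm holds under sufficiently fast mixing (Rio 1995) or under the Maxwell–Woodroofe condition (Cuny 2017). For any strictly stationary sum with second moment $O(T)$, Cuny (2011) obtains the bound $o\{T^{1/2}\log T(\log\log T)^c\}$ for $c>1/2$. The level $(T\log T)^{1/2}$ that matters for BIC lies between these two bounds. The mixing counterexamples of Herrndorf (1983) and Bradley (1985) concern the central limit theorem for a single sequence, and they do not address a product of two independent sequences.

Our aim is to find how far the consistency and sparsity results of Lee, Park & Yoon (2014) can be strengthened in this direction. Under the regularity conditions of Section 2, the answer is a necessary and sufficient condition linking the penalty to the mixing rate of the covariates. The critical rates are logarithmic. Sufficiency needs no mixing of the errors, while necessity is shown with white noise errors whose mixing exponent is arbitrarily close to the one assumed by those authors.

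Section 2 states the results and Section 3 constructs the example. All proofs are in the Appendix.

## 2. Bridge estimators with mixing covariates

Let
$$Y_t=\boldsymbol x_t^\top\boldsymbol\beta_0+e_t,\qquad t=1,\dots,T,$$
where $\boldsymbol\beta_0\in R^p$ is fixed. Its first $k$ coordinates are nonzero and the others are zero, with $1\le k<p$. Put
$$\mathrm{RSS}(\boldsymbol\beta)=\sum_{t=1}^T(Y_t-\boldsymbol x_t^\top\boldsymbol\beta)^2,\qquad \boldsymbol S_T=\sum_{t=1}^T\boldsymbol x_te_t,\qquad \Sigma_T=\frac1T\sum_{t=1}^T\boldsymbol x_t\boldsymbol x_t^\top .$$
A bridge estimator $\hat{\boldsymbol\beta}_T$ is any global minimizer of
$$\mathrm{RSS}(\boldsymbol\beta)+\lambda\sum_{j=1}^p|\beta_j|^\gamma .\tag{1}$$
The data are not recentered. We say that an estimator *selects strongly consistently* if, almost surely, its support is $\{1,\dots,k\}$ for all large $T$.

The first four conditions of Lee, Park & Yoon (2014) are as follows.

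(**A**1) $\{e_t\}$ is strictly stationary and ergodic, with mean zero, variance $\sigma_e^2\in(0,\infty)$ and $\Gamma=\sum_{m\in Z}|E(e_0e_m)|<\infty$.

(**A**2) $\{\boldsymbol x_t\}$ is strictly stationary and ergodic with mean zero, and $\Sigma=E(\boldsymbol x_0\boldsymbol x_0^\top)$ is finite and positive definite.

(**A**3) The two sequences are independent.

(**A**4) $0<\gamma<1$, $\lambda T^{-1/2}\to0$ and $\lambda T^{-\gamma/2}\to\infty$.

Let $\alpha_x(m)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(\boldsymbol x_t:t\le0)$ and $F\in\sigma(\boldsymbol x_t:t\ge m)$, and similarly for other sequences. For $0<\delta\le\infty$ write $d=\delta/(2+\delta)$, with $d=1$ if $\delta=\infty$. The fifth condition of those authors, which we do not impose, requires moments of order $2+\delta$ and summability of both $\alpha_x^d(m)$ and $\alpha_e^d(m)$.

Put $\ell(T)=\log\log(T+16)$. We consider rates $a(m)$ and sequences $u_T=u(T)$ satisfying:

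(**B**1) $0<a(m)\le1$, and $a(m)\{\log(m+2)\}^\eta$ is nonincreasing for some $\eta>0$.

(**B**2) $u_T>0$, and $u_T/\ell(T)$ is nondecreasing for large $T$.

Let $\mathcal M(a,\delta)$ be the class of models satisfying (**A**1)–(**A**3) for which $\alpha_x(m)\le a(m)$ for all $m\ge1$ and $\sup_{y>0}y^{2+\delta}P(\|\boldsymbol x_0\|>y)<\infty$. For $\delta=\infty$ the last requirement means that $\boldsymbol x_0$ is bounded. The decisive condition is
$$\sum_{T=1}^\infty\frac{a(T)^d\log T}{T\,u_T}<\infty .\tag{2}$$

For a random variable $Z$ let $Q_Z(v)=\inf\{y\ge0:P(|Z|>y)\le v\}$. As in Doukhan, Massart & Rio (1994), mixing and tails are combined in
$$A(m)=\int_0^{\alpha_x(m)}Q_{\|\boldsymbol x_0\|}^2(v)\,dv .$$
In $\mathcal M(a,\delta)$ we have $A(m)=O\{a(m)^d\}$.

**Theorem 1.** (Upper bound) Suppose that (**A**1)–(**A**3) and (**B**2) hold and that $\sum_TA(T)\log T/(Tu_T)<\infty$. Then $\|\boldsymbol S_T\|=O\{(Tu_T)^{1/2}\}$ almost surely. If $u_T/\ell(T)\to\infty$, then $O$ can be replaced by $o$.

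**Theorem 2.** (Lower bound) Let $0<\delta\le\infty$ and $0<\theta<1/d$. There is a strictly stationary uncorrelated sequence $\{e_t\}$, with mean zero, variance one, $e_0\in L^{2+\delta}$ and $\alpha_e(m)=O(m^{-\theta})$, that has the following property. For every $a$ satisfying (**B**1) there is a strictly stationary sequence $\{z_t\}$, independent of $\{e_t\}$, such that:

(i) $Ez_0=0$, $|z_0|\ge1$ and $\alpha_z(m)\le a(m)$. If $\delta<\infty$ then $P(|z_0|>y)\le y^{-2-\delta}$ for $y>0$, and if $\delta=\infty$ then $|z_0|=1$.

(ii) For every positive nondecreasing $u_T$ violating (2),
$$\limsup_{T\to\infty}\,(Tu_T)^{-1/2}\Big|\sum_{t=1}^Tz_te_t\Big|=\infty\quad\text{almost surely}.$$

To cover data-driven tuning, take for each $T$ a finite grid of pairs $(\lambda,\gamma)$. Assume that it contains a pair with $\lambda=0$ and the pair $(T^{c_0},\gamma_0)$, for fixed $0<\gamma_0/2<c_0<1/2$. The *tuned estimator* is a bridge estimator from the grid that minimizes
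$$\log(\mathrm{RSS}/T)+\widehat{\mathrm{df}}\,u_T/T,\tag{3}$$
where $\widehat{\mathrm{df}}$ counts the nonzero coefficients. BIC is the case $u_T=\log T$.

**Theorem 3.** (Exact condition) Let $0<\delta\le\infty$ and suppose that (**B**1)–(**B**2) hold. In each of the following cases, the stated property holds for every model in $\mathcal M(a,\delta)$ if and only if (2) holds.

(i) (Rate) Let $(\lambda,\gamma)$ satisfy (**A**4). The property is that $\|\hat{\boldsymbol\beta}_T-\boldsymbol\beta_0\|=O\{(u_T/T)^{1/2}\}$ almost surely.

(ii) (Sparsity) Let $u_T/\ell(T)\to\infty$, $0<\gamma<1$ and $\lambda=T^{\gamma/2}u_T^{1-\gamma/2}=o(T^{1/2})$. The property is that $\hat{\boldsymbol\beta}_T$ selects strongly consistently.

(iii) (Tuning) Let $u_T/\ell(T)\to\infty$ and $u_T=o(T)$. The property is that the tuned estimator selects strongly consistently.

If (2) fails, each property fails with probability one in a model whose errors are those of Theorem 2.

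**Remark 2.1.** BIC is strongly consistent throughout $\mathcal M(a,\delta)$ if and only if $\sum_ma(m)^d/m<\infty$. For $a(m)=\{\log(m+2)\}^{-\kappa}$ with $\kappa>0$, Theorem 3 gives the following thresholds.

| Property, for every model in the class | Holds exactly when |
|---|---|
| Strong consistency of BIC | $\kappa d>1$ |
| Almost sure rate $(\log\log T/T)^{1/2}$ | $\kappa d>2$ |
| Strongly consistent selection with $\lambda=T^{\gamma/2}(\log T)^{s(1-\gamma/2)}$, $s>0$ | $s+\kappa d>2$ |

The counterexamples to (ii) satisfy (**A**1)–(**A**4), so sparsity in probability remains true in them by Lemma 2 of Lee, Park & Yoon (2014).

**Remark 2.2.** Consider bounded covariates with $\alpha_x(m)=O\{(\log m)^{-2}(\log\log m)^{-s}\}$. Inequality (6) below bounds the second moment of the conditional mean of $\boldsymbol S_n$, given the past covariates and all errors, by $C\sum_{m\le n}\alpha_x(m)$. This verifies the condition of Cuny (2017) for the iterated logarithm rate when $s>2$. A martingale approximation combined with the ergodic theorems of Cuny (2011) reaches $s>1$, and that route can also be used for the sufficiency statements in the table. Theorem 1 covers every $s>0$, and Theorem 2 shows that the rate can fail at $s=0$.

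**Remark 2.3.** The bound $1/d$ on $\theta$ in Theorem 2 cannot be raised. Suppose that $e_0\in L^{2+\delta}$ and $\alpha_e(m)=O(m^{-\theta})$ with $\theta d>1$. Let $\mathcal H_0$ be generated by all the covariates and by $\{e_t:t\le0\}$. The usual covariance inequality gives
$$E\|E(\boldsymbol S_n\mid\mathcal H_0)\|^2\le C\sum_{s,t\le n}\alpha_e^d\{\max(s,t)\}=O(n^{1-c})$$
for some $c>0$. The Maxwell–Woodroofe condition therefore holds, and Cuny (2017) yields the iterated logarithm rate for any covariates satisfying (**A**2)–(**A**3). We do not settle the case $\theta d=1$.

## 3. Construction of the example

The errors are a sum of rare pulses, each with a long positive half and a long negative half. The two halves cancel in the autocovariances, but a partial sum that stops between them is large. This affects the score when the covariate is constant during the first half.

The pulses resemble the kernel $1/i$ behind the divergent orthogonal series of Menchoff (1923). Superposing rare components and compensating their correlations follows Herrndorf (1983) and Bradley (1985).

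### 3.1. Isolated marks

Let $L\ge2$ and $0<\mu\le1/L$. Take independent *marks* $\omega_t$ equal to $1$, $-1$ and $0$ with probabilities $\mu/2$, $\mu/2$ and $1-\mu$. We call
$$\xi_t=\omega_t\,1\{\omega_{t-1}=\dots=\omega_{t-L+1}=0\}$$
an $(L,\mu)$-sequence. Its nonzero terms are at least $L$ apart. Its terms are uncorrelated, with mean zero and variance $\mu(1-\mu)^{L-1}\in[\mu/4,\mu]$. All sequences of marks and signs below are mutually independent.

### 3.2. The errors

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)(1+\theta d)<2$. Set $j_1=1$ and, for $r\ge1$,
$$j_{r+1}=\lceil(1+\epsilon)j_r\rceil,\quad N_r=j_{r+1}-j_r,\quad L_r=2^{j_{r+1}},\quad\mu_r=L_r^{-1-\theta}.$$
For $j_r\le j<j_{r+1}$, let $\psi_j$ be the Haar filter equal to $2^{-j-1}$ on $[L_r/2-2^j,L_r/2)$, to $-2^{-j-1}$ on $[L_r/2,L_r/2+2^j)$, and to zero elsewhere. Define
$$h_r=\frac17\sum_{j=j_r}^{j_{r+1}-1}\psi_j,\qquad\text{so that}\qquad\sum_{0\le i<L_r/2}h_r(i)=\frac{N_r}{14}.\tag{4}$$

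Write $\hat h(\vartheta)=\sum_nh(n)e^{\mathrm in\vartheta}$ and $\phi_j(\vartheta)=\sin^2(2^{j-1}\vartheta)/\{4^j\sin^2(\vartheta/2)\}$. Lemma 2 in the Appendix supplies a real filter $g_r$, supported on $[0,L_r)$, such that
$$|\hat h_r|^2+|\hat g_r|^2=\phi_{j_r}-\phi_{j_{r+1}}.\tag{5}$$

Take two $(L_r,\mu_r)$-sequences $\xi_r$ and $\xi'_r$, with marks $\omega_r$ and $\omega_r'$, and denote their variance by $G_r^{-2}$. With independent fair signs $\zeta_t$, put
$$e_t=\frac{\zeta_t-\zeta_{t-1}}2+\sum_{r\ge1}e_t^{(r)},\qquad e_t^{(r)}=G_r\sum_{i=0}^{L_r-1}\{h_r(i)\xi_{r,t-i}+g_r(i)\xi'_{r,t-i}\}.$$

### 3.3. The covariate

Put $a_r=a(6L_r)$. Since $\log L_r$ grows geometrically, (**B**1) gives a constant $C_1\ge1$ with $\sum_{r'\ge r}a_{r'}\le C_1a_r$ for all $r$. Set
$$q_r=a_r/(12C_1),\qquad H_r=a_r^{-1/(2+\delta)}.$$

Let $\xi_r''$ be a $(3L_r,q_r/L_r)$-sequence with marks $\omega''_r$. Whenever $\xi''_{r,t}\ne0$, call $[t,t+3L_r)$ a *run* of rank $r$ and give it the value $H_r\xi''_{r,t}$. Runs of equal rank are disjoint. Since $\sum_r q_r<\infty$, each time belongs almost surely to finitely many runs.

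Let $z_t$ be the value of the run of highest rank containing $t$. If there is no such run, let $z_t$ be an independent fair sign.

## 4. Appendix

The letters $C$ and $c$ denote positive constants that may change between occurrences. By altering finitely many terms we may assume that the monotonicity in (**B**2) holds for all $T$. We use two published inequalities.

(**F**1) (Merlevède, Peligrad & Utev 1997, Lemma 2) Let $X$ and $X'$ be square integrable random vectors of the same dimension, with $EX=0$. If the strong mixing coefficient between them is at most $\alpha$, then
$$|E(X^\top X')|\le C_0\int_0^\alpha Q_{\|X\|}(v)Q_{\|X'\|}(v)\,dv .$$
The constant $C_0\ge1$ does not depend on the dimension.

(**F**2) (Cuny 2015; restated in Cuny 2017) The partial sums $M_n$ of a strictly stationary, not necessarily ergodic, martingale difference sequence satisfy
$$E\sup_{n\ge1}|M_n|/\{n\ell(n)\}^{1/2}\le C(EM_1^2)^{1/2}$$
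with an absolute constant $C$.

### Proof of Theorem 1

It suffices to treat one coordinate $x_t$ of $\boldsymbol x_t$ and the corresponding sum $S_T$. Let $\mathcal F_t=\sigma(\boldsymbol x_s:s\le t)$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and all the errors. By (**A**1) and (**A**3), any finitely many $\mathcal F_\infty$-measurable variables $y_t$ satisfy
$$E\Big\{\Big(\sum y_te_t\Big)^2\,\Big|\,\mathcal F_\infty\Big\}\le\Gamma\sum y_t^2.\tag{6}$$
Write $\alpha_j=\alpha_x(2^j)$ and $A_j=A(2^j)$. As $A(T)/u_T$ is nonincreasing, the hypothesis implies
$$\sum_{j\ge0}(j+1)A_j/u(2^j)<\infty.\tag{7}$$

Define the nonincreasing sequence $\rho(m)=E\{E(x_m\mid\mathcal F_0)^2\}$. For $j\ge0$ and $s\in Z$, put
$$B_j(s)=\sum_{t=s+1}^{s+2^j}e_tE(x_t\mid\mathcal F_{s+1-2^j}),\qquad w_j(s)=\Big\{2^{-j}\sum_{t=s+1}^{s+2^j}E(x_t\mid\mathcal F_{s+1-2^j})^2\Big\}^{1/2}.$$
By (6),
$$E\{B_j(s)^2\mid\mathcal F_\infty\}\le\Gamma2^jw_j(s)^2.\tag{8}$$
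We use the convention $0/0=0$.

**Lemma 1.** *We have $\rho(m)\le CA(m)$. Moreover, there are weights $\chi_j(s)\in[0,1]$, given for each $j$ by a fixed function of $w_j(s)$ and positive when $w_j(s)>0$, such that for all $i,j,s,s'$,*
$$E\{w_j(s)^2/\chi_j(s)\}\le CA_j,\qquad E\{\chi_j(s)w_i(s')^2\}\le CA_j .$$

**Proof:** Call $Z$ dominated if $E(Z^2-y)_+\le E(\|\boldsymbol x_0\|^2-y)_+$ for every $y\ge0$. By Jensen's inequality, conditional expectations and root mean squares of dominated variables are dominated. In particular, every $w_i(s')$ is dominated. The identity
$$\int_0^\alpha Q_Z^2=\inf_{y\ge0}\{\alpha y+E(Z^2-y)_+\}\tag{9}$$
shows that $\int_0^{\alpha_x(m)}Q_Z^2\le A(m)$ for dominated $Z$. Applying (**F**1) to $x_m$ and $E(x_m\mid\mathcal F_0)$, followed by the Cauchy–Schwarz inequality, gives $\rho(m)\le C_0A(m)$.

If $\alpha_j=0$, then $w_j(s)=0$ and we take $\chi_j(s)=0$. Otherwise let $X=2^{-j/2}(x_{s+1},\dots,x_{s+2^j})^\top$ and $X'=E(X\mid\mathcal F_{s+1-2^j})$, so that $w=w_j(s)=\|X'\|$. Applying (**F**1) to $(X,X')$ and to $(X,X'/w)$ gives
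$$Ew^2\le C_0A_j,\qquad Ew\le C_0(\alpha_jA_j)^{1/2}.$$

Take $\chi=\min\{1,w(\alpha_j/A_j)^{1/2}\}$. Then $w^2/\chi\le w^2+w(A_j/\alpha_j)^{1/2}$, which proves the first bound. Also $E\chi\le C_0\alpha_j$, so for dominated $Z$ and any $y\ge0$,
$$E(\chi Z^2)\le C_0\alpha_jy+E(\|\boldsymbol x_0\|^2-y)_+ .$$
Minimizing over $y$ and using (9) proves the second bound. $\square$

**(Step 1) Decomposition.** We use the dyadic decomposition of Peligrad, Utev & Wu (2007) and Cuny (2017), placed on a random grid to preserve stationarity. Let $\iota_0,\iota_1,\dots$ be independent fair bits, independent of the data, and let $\mathbb D_j=\sum_{i<j}\iota_i2^i+2^jZ$. These grids are nested, and their joint law is translation invariant. Write $[t]_j$ for the largest point of $\mathbb D_j$ not exceeding $t$.

Put $D_0(s)=x_{s+1}e_{s+1}-B_0(s)$ and
$$D_j(s)=B_{j-1}(s)+B_{j-1}(s+2^{j-1})-B_j(s),\qquad j\ge1 .$$
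Let $M_j(T)$ and $U_j(T)$ be the sums of $D_j(s)$ and $B_j(s)$, respectively, over $s\in\mathbb D_j$ with $[0]_j\le s<[T]_j$. Then $S_T=M_0(T)+U_0(T)$. Set $V_j(t)=|B_j([t]_{j+1})|$. Since $[t]_j-[t]_{j+1}$ is $0$ or $2^j$,
$$|U_j(T)-M_{j+1}(T)-U_{j+1}(T)|\le V_j(0)+V_j(T).$$

Define $J$ by $2^{J-1}\le T<2^J$, and let $W_J(t)=\sum_{j<J}V_j(t)$. The sum $U_J(T)$ has at most one term, so
$$|S_T|\le\sum_{j=0}^J|M_j(T)|+W_J(0)+W_J(T)+|B_J([0]_J)|.\tag{10}$$
By (7), (8) and Lemma 1, the series $\sum_JB_J([0]_J)^2/\{2^Ju(2^{J-1})\}$ has finite mean. Hence the last term of (10) is $o\{(Tu_T)^{1/2}\}$ almost surely.

**(Step 2) The martingale terms.** The variable $D_j(s)$ is $\mathcal G_{s+1}$-measurable and has conditional mean zero given $\mathcal G_{s+1-2^j}$. Given the grid, $M_j(T)$ is therefore a partial sum of stationary martingale differences. For $j\le J$ it has at most $\min(T,3T2^{-j})$ terms.

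For $j\ge1$, the coefficient of $e_t$ in $D_j(s)$ is $E(x_t\mid\mathcal F_{t-m})-E(x_t\mid\mathcal F_{t-m'})$ for some $2^{j-1}\le m\le m'<2^{j+1}$. Its second moment is $\rho(m)-\rho(m')$. Thus (6) gives $ED_j(s)^2\le\Gamma2^j\sigma_j^2$, where
$$\sigma_0^2=Ex_0^2,\qquad\sigma_j^2=\rho(2^{j-1})-\rho(2^{j+1})\quad(j\ge1).$$
By (**F**2) there are random variables $K_j$ with $EK_j\le C\sigma_j$ such that $|M_j(T)|\le K_j\{T\ell(T)\}^{1/2}$ whenever $j\le J$.

Using $j^2\le\sum_{i=1}^j2i$, the monotonicity of $u$, Lemma 1 and (7), we get
$$\sum_{j\ge1}\frac{j^2\sigma_j^2}{u(2^{j-1})}\le\sum_{i\ge1}\frac{2i}{u(2^{i-1})}\sum_{j\ge i}\sigma_j^2\le\sum_{i\ge1}\frac{4i\,\rho(2^{i-1})}{u(2^{i-1})}<\infty .$$
Put $v(T)=u_T/\ell(T)$. Since $\sum_j\ell(2^{j-1})/j^2<\infty$, the Cauchy–Schwarz inequality gives $\sum_{j\ge1}\sigma_jv(2^{j-1})^{-1/2}<\infty$. Hence $\sum_{j\ge1}K_jv(2^{j-1})^{-1/2}<\infty$ almost surely.

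As $v$ is nondecreasing, $\sum_{j\le J}K_j=O\{v(T)^{1/2}\}$. If $v(T)\to\infty$, dominated convergence improves this to $o\{v(T)^{1/2}\}$. The first term of (10) therefore has the required order.

**(Step 3) The boundary terms.** Put $\bar\chi_i(t)=\chi_i([t]_{i+1})$. For $j<i$ we have $2V_iV_j\le V_i^2/\bar\chi_i+\bar\chi_iV_j^2$, and so
$$W_J(t)^2\le\sum_{i<J}\Big\{(i+1)\frac{V_i(t)^2}{\bar\chi_i(t)}+\bar\chi_i(t)\sum_{j<i}V_j(t)^2\Big\}.\tag{11}$$
Define the jointly stationary sequences
$$f_i(t)=(i+1)2^{-i}\frac{V_i(t)^2}{\bar\chi_i(t)}+\bar\chi_i(t)\sum_{j<i}2^{-j}V_j(t)^2 .$$
Conditioning on the grid and applying (8) and Lemma 1 gives $Ef_i(t)\le C(i+1)A_i$.

For $j\le i<J$, both $V_j$ and $\bar\chi_i$ are constant on the $2^{j+1}$ consecutive times starting at $[t]_{j+1}$. If $t\in\{0,T\}$, these times lie in $[-3T,3T]$. Thus (11) implies
$$W_J(t)^2\le\sum_{i<J}\ \sum_{|t'|\le3T}f_i(t'),\qquad t\in\{0,T\}.$$

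By (7) we can choose positive numbers $\varepsilon_i\to0$ such that the stationary sequence $f(t)=\sum_if_i(t)/\{\varepsilon_iu(2^i)\}$ is integrable. Birkhoff's theorem gives $\sum_{|t'|\le3T}f(t')=O(T)$ almost surely. Since $u_T$ increases to infinity, $\max_{i<J}\varepsilon_iu(2^i)=o(u_T)$. Therefore $W_J(0)^2+W_J(T)^2=o(Tu_T)$ almost surely, and the theorem follows from (10). $\square$

### Proof of Theorem 2

**Lemma 2.** *There is a real filter $g_r$ supported on $[0,L_r)$ that satisfies (5). Both $h_r$ and $g_r$ are bounded in absolute value by $Cj_r2^{-j_r}$.*

**Proof:** Summing geometric series gives the standard Haar identities
$$|\hat\psi_j(\vartheta)|=\frac{\sin^2(2^{j-1}\vartheta)}{2^j|\sin(\vartheta/2)|},\qquad|\hat\psi_j|^2=\phi_j-\phi_{j+1}.$$
Fix $\vartheta$ with $0<|\vartheta|\le\pi$, and let $y\in[0,\pi/2]$ be the distance from $2^{j_r-1}\vartheta$ to $\pi Z$. For $0\le i<N_r$, the numbers $|\hat\psi_{j_r+i}(\vartheta)|$ are proportional to $v_i=2^{-i}\sin^2(2^iy)$.

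Let $n$ be the largest $i<N_r$ with $2^iy\le\pi/2$. Then
$$\sum_{i\le n}v_i\le2^{n+1}y^2\le(\pi^2/2)v_n\le5v_n .$$
If $n<N_r-1$, then $2^ny>\pi/4$, so $\sum_{i>n}v_i\le2^{-n}\le2v_n$. In either case $\sum_iv_i\le7v_n$, and hence
$$|\hat h_r|^2\le\max_{j_r\le j<j_{r+1}}|\hat\psi_j|^2\le\phi_{j_r}-\phi_{j_{r+1}}.$$

Thus $\phi_{j_r}-\phi_{j_{r+1}}-|\hat h_r|^2$ is an even nonnegative trigonometric polynomial of degree less than $L_r$. The Fejér–Riesz theorem represents it as $|\hat g_r|^2$. Finally, on $[-\pi,\pi]$ both $|\hat h_r|$ and $|\hat g_r|$ are at most $\phi_{j_r}^{1/2}\le\min\{1,\pi/(2^{j_r}|\vartheta|)\}$. Fourier inversion gives the stated bound. $\square$

**(Step 1) Properties of the errors.** An interval of length $L_r$ contains at most one nonzero term of $\xi_r$, and it contains one with probability at most $L_r\mu_r$. The same is true of $\xi_r'$. Since $G_r^2\le4/\mu_r$, Lemma 2 gives
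$$\|e_0^{(r)}\|_{L^{2+\delta}}\le CG_rj_r2^{-j_r}(L_r\mu_r)^{1/(2+\delta)}\le Cj_r2^{-j_r}L_r^{(1+\theta d)/2}.$$
This is summable, because $L_r\le2^{1+(1+\epsilon)j_r}$ and $(1+\epsilon)(1+\theta d)<2$. So $e_t$ is well defined, has mean zero and belongs to $L^{2+\delta}$.

By independence and (5), $2\pi$ times its spectral density equals
$$(1-\phi_1)+\sum_{r\ge1}(\phi_{j_r}-\phi_{j_{r+1}})=1\quad\text{almost everywhere}.$$
The errors are therefore uncorrelated with variance one.

To bound the mixing coefficients, replace all marks and signs at times $t\le0$ by independent copies. The resulting sequence has the original law and is independent of the original past. Hence $\alpha_e(m)$ is at most the probability that the two sequences differ at some time $t\ge m$. For $m\ge2$ this requires an $r$ with $2L_r>m$ and a nonzero mark of $\omega_r$, $\omega_r'$ or their copies in $(-2L_r,0]$. Thus
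$$\alpha_e(m)\le8\sum_{r:\,2L_r>m}L_r^{-\theta}=O(m^{-\theta}).$$

**(Step 2) Properties of the covariate.** The runs of rank $r$ affect $z_t$ only through the marks $\omega''_r$ in $(t-6L_r,t]$. The same coupling therefore gives
$$\alpha_z(m)\le12\sum_{r:\,6L_r>m}q_r\le a(m).$$
The probability that $0$ lies in a run of rank at least $r$ is at most $3\sum_{r'\ge r}q_{r'}\le a_r$. Since $H_r\ge1$ is nondecreasing, this gives the assertions about $|z_0|$. The law of $z_0$ is symmetric, and (i) follows.

**(Step 3) Infinitely many pulses fall inside runs.** Suppose that (2) fails. Put $T_r=L_r^{\lceil3+\theta\rceil}\ge6L_r$ and
$$P_r=\frac{q_rH_r^2N_r^2}{u(T_r)}=\frac{a_r^dN_r^2}{12C_1u(T_r)}.$$
As $\log T_{r+1}\le CN_r$, the terms of (2) with $T_r\le T<T_{r+1}$ sum to at most $CP_r$. Hence $\sum_rP_r=\infty$.

Choose numbers $\Lambda_r\ge1$ with $\Lambda_r\to\infty$ and $\sum_rP_r/\Lambda_r^2=\infty$. This series still diverges on $\mathcal R=\{r:P_r/\Lambda_r^2\ge r^{-2}\}$. Define
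$$n_r=\frac{P_r}{\Lambda_r^2\mu_rq_r}=\frac{H_r^2N_r^2}{\Lambda_r^2\mu_ru(T_r)}.$$
For $r\in\mathcal R$ we have $n_r\ge r^{-2}L_r^{1+\theta}$. We also have $a_r^d\ge cr^{-2}N_r^{-2}$, so $H_r$ is bounded by a constant times a power of $\log L_r$. After deleting finitely many elements of $\mathcal R$, we may thus assume that $6L_r\le n_r\le T_r$.

Fix $r\in\mathcal R$ and write $L=L_r$. Consider the cells $(s,s+6L]\subset(0,n_r]$ with $s\in6LZ$. Call a cell *good* if both of the following hold:

- $\omega_r''$ has exactly one nonzero mark in $(s,s+4L]$, and it lies in $(s+3L,s+4L]$;
- $\omega_r$ has exactly one nonzero mark in $(s+3L,s+5L]$, and it lies in $(s+4L,s+5L]$.

Cells are good independently, each with probability at least $4^{-6}L\mu_rq_r$. The event $E_r$ that some cell is good therefore has probability at least $1-\exp(-cP_r/\Lambda_r^2)$. The events $E_r$ are independent, so almost surely infinitely many occur.

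On $E_r$, let $t_r$ be the time of the specified mark of $\omega_r$ in the first good cell, and put $I_r=[t_r,t_r+L_r/2)$. Then $\xi_{r,t_r}\ne0$, and $I_r$ lies inside a run of rank $r$. Given $\omega_r$ and $\omega_r''$, the probability that a run of higher rank has an endpoint in $I_r$ is at most
$$L_r\sum_{r'>r}q_{r'}/L_{r'}\le2^{-N_{r+1}},$$
which is summable. Consequently, almost surely there are infinitely many $r\in\mathcal R$ for which $E_r$ occurs and $z_t$ is constant on $I_r$ with $|z_t|\ge H_r$. Call these $r$ *successful*.

**(Step 4) Large partial sums.** Condition on all the variables used to construct $\{z_t\}$ and on all the $|\omega_{r,t}|$. This determines the successful $r$ and their times $t_r$. For such an $r$, (4) gives
$$\sum_{t\in I_r}z_te_t=\omega_{r,t_r}z_{t_r}G_rN_r/14+Z_r,$$
where $Z_r$ is conditionally independent of the fair sign $\omega_{r,t_r}$. With conditional probability at least $1/2$, the absolute value of this sum is at least
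$$H_rG_rN_r/14\ge\Lambda_r\{n_ru(T_r)\}^{1/2}/14 .$$
The sum is a difference of two partial sums with indices in $[4L_r,n_r]$. At one of these indices $T$ we then have $|\sum_{t\le T}z_te_t|\ge\Lambda_r(Tu_T)^{1/2}/28$.

Let $F$ be the upper limit in (ii). The reverse Fatou lemma, applied conditionally, gives $P(F=\infty)\ge1/2$. Since $Tu_T$ increases to infinity, shifting time by one step cannot decrease $F$. The sequence $\{(z_t,e_t)\}$ is a stationary function of independent identically distributed variables and hence is ergodic. It follows that $P(F=\infty)=1$. $\square$

### Proof of Theorem 3

Write $\boldsymbol\Delta=\hat{\boldsymbol\beta}_T-\boldsymbol\beta_0$ and $b_T=(\lambda T^{1-\gamma})^{1/(2-\gamma)}$. Let $\tilde{\boldsymbol\beta}=\boldsymbol\beta_0+\Sigma_T^{-1}\boldsymbol S_T/T$ be the least squares estimator.

**Lemma 3.** *Under (**A**2) and (**A**4), the following hold almost surely for all large $T$.*

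*(a) $\mathrm{RSS}(\hat{\boldsymbol\beta}_T)\le\mathrm{RSS}(\boldsymbol\beta_0)+C\lambda\|\boldsymbol\Delta\|$ and $\|\boldsymbol\Delta\|\le C(\|\boldsymbol S_T\|+\lambda)/T$.*

*(b) $\|\hat{\boldsymbol\beta}_T-\tilde{\boldsymbol\beta}\|\le Cb_T/T$.*

*(c) On the event $\|\boldsymbol S_T\|=o(b_T)$, the support of $\hat{\boldsymbol\beta}_T$ is $\{1,\dots,k\}$.*

**Proof:** For $j\le k$ and every real $y$ we have $|\beta_{0j}|^\gamma-|y|^\gamma\le|\beta_{0j}|^{\gamma-1}|y-\beta_{0j}|$. Comparing (1) at $\hat{\boldsymbol\beta}_T$ and at $\boldsymbol\beta_0$ gives the first part of (a). The second part follows because $\Sigma_T\to\Sigma$ and
$$\mathrm{RSS}(\boldsymbol\beta_0+\boldsymbol y)=\mathrm{RSS}(\boldsymbol\beta_0)-2\boldsymbol y^\top\boldsymbol S_T+T\boldsymbol y^\top\Sigma_T\boldsymbol y.\tag{12}$$

Let $\boldsymbol R=\boldsymbol S_T-T\Sigma_T\boldsymbol\Delta=T\Sigma_T(\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}_T)$. Adding $y=R_j/(T\Sigma_{T,jj})$ to the $j$th coordinate of $\hat{\boldsymbol\beta}_T$ lowers RSS by $R_j^2/(T\Sigma_{T,jj})$ and raises the penalty by at most $\lambda|y|^\gamma$. Minimality forces $|R_j|\le Cb_T$, which proves (b).

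If $\hat\beta_j\ne0$, differentiating (1) gives
$$2|R_j|\,|\hat\beta_j|^{1-\gamma}=\lambda\gamma.\tag{13}$$
Condition (**A**4) implies $\lambda=o(b_T)$ and $b_T=o(T)$. On the event in (c), part (a) thus yields $\boldsymbol\Delta=o(b_T/T)$ and $\boldsymbol R=o(b_T)$. In particular, the first $k$ coordinates are eventually nonzero. For $j>k$ the left side of (13) is $o(b_T^{2-\gamma}T^{\gamma-1})=o(\lambda)$, so $\hat\beta_j=0$ eventually. $\square$

Theorem 1, applied with $T^c\ell(T)$ in place of $u_T$, shows that (**A**1)–(**A**3) always imply
$$\|\boldsymbol S_T\|=o(T^{1/2+c})\quad\text{almost surely, for every }c>0.\tag{14}$$

**Sufficiency.** Suppose that (2) holds, so that Theorem 1 applies throughout $\mathcal M(a,\delta)$. Part (i) follows from Lemma 3(a). In part (ii) we have $b_T=(Tu_T)^{1/2}$, and Lemma 3(c) applies.

For (iii), note that $\|\boldsymbol S_T\|^2=o(Tu_T)$ and $\mathrm{RSS}(\boldsymbol\beta_0)/T\to\sigma_e^2$ almost surely. By (14) and Lemma 3, the estimator with tuning pair $(T^{c_0},\gamma_0)$ eventually has the correct support, and its RSS is at most $\mathrm{RSS}(\boldsymbol\beta_0)+o(u_T)$. We compare all other candidates with this one.

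By (12), every vector has RSS at least $\mathrm{RSS}(\boldsymbol\beta_0)-o(u_T)$, uniformly. Hence every candidate with more than $k$ nonzero coordinates eventually has a larger value of (3). A vector that vanishes in one of the first $k$ coordinates has RSS at least $\mathrm{RSS}(\boldsymbol\beta_0)+cT$. Since $u_T=o(T)$, such candidates also eventually have larger values of (3). This proves (iii).

**Necessity.** Suppose that (2) fails. Take $\{e_t\}$ and $\{z_t\}$ from Theorem 2. Let $z_t$ be one coordinate of $\boldsymbol x_t$, and let the other coordinates be independent fair signs. By the coupling in the proof of Theorem 2, this model belongs to $\mathcal M(a,\delta)$.

For (i), let $z_t$ be the first coordinate. By (14) and Lemma 3(a), $\hat\beta_1\to\beta_{01}\ne0$, so (13) gives $R_1=O(\lambda)$. Hence $|\sum_{t\le T}z_te_t|\le CT\|\boldsymbol\Delta\|+o(T^{1/2})$. Theorem 2 now shows that $\limsup_T(T/u_T)^{1/2}\|\boldsymbol\Delta\|=\infty$ almost surely.

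For (ii) and (iii), let $z_t$ be the last coordinate. The other coordinates of $\boldsymbol S_T$ are martingales with stationary differences, so they are $O[\{T\ell(T)\}^{1/2}]$ by (**F**2). Since $\beta_{0p}=0$ and $(\Sigma^{-1})_{pp}>0$, Theorem 2 gives
$$\limsup_{T\to\infty}\,(T/u_T)^{1/2}|\tilde\beta_p|=\infty\quad\text{almost surely}.\tag{15}$$
In case (ii), Lemma 3(b) and (15) show that $\hat\beta_p\ne0$ infinitely often.

In case (iii), any $\boldsymbol\beta$ with $\beta_p=0$ satisfies $\mathrm{RSS}(\boldsymbol\beta)-\mathrm{RSS}(\tilde{\boldsymbol\beta})\ge cT\tilde\beta_p^2$ for large $T$, while $\mathrm{RSS}(\tilde{\boldsymbol\beta})\le CT$. The grid includes $\tilde{\boldsymbol\beta}$, so such a $\boldsymbol\beta$ can minimize (3) only if $\log(1+c\tilde\beta_p^2)\le pu_T/T$. As $u_T=o(T)$, this requires $\tilde\beta_p^2\le Cu_T/T$. By (15), the tuned estimator almost surely includes the irrelevant last covariate infinitely often. $\square$
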